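# Variational Inference with Deterministic Constraints that No Cluster Contains

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which deterministic constraints a structured variational approximation can leave outside its clusters. If the constraints satisfy a simple closure condition, and each spans at most $\ell$ clusters of a junction tree, then the best variational lower bound on the probability $Z$ that they all hold is at least $Z^\ell$, regardless of the size of the model. The exponent is optimal, and no finite exponent exists for any constraint that fails the condition. We extend this dichotomy to positive potentials and derive a tight two-sided bound for genetic linkage analysis.

## 1. Introduction

Structured variational methods bound the likelihood of a graphical model from below by fitting a tractable distribution $Q$ to the target distribution $P$ (Saul & Jordan, 1996; Wiegerinck, 2000). Deterministic constraints are an obstacle to these methods, because the bound is useless once $Q$ gives positive probability to a single infeasible instantiation.

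Geiger, Meek & Wexler (2006) overcome this obstacle in their algorithm VIP\* by requiring *containability*: every minimal set of variables that has an infeasible instantiation must lie inside a cluster of $Q$. The clusters must then be large enough for exact inference over all the constraints together. The authors remark that weaker conditions may suffice for convergence. We ask the corresponding question about accuracy. *Which constraints can be cut by the clusters without losing control of the bound?*

To state the answer, let $P_0$ be the normalized product of the potentials that fit inside clusters. Let $Z$ be the probability under $P_0$ that the remaining constraints hold, and let $Z_*\le Z$ be the best variational lower bound on $Z$. Roughly, we call a constraint *square-closed* if two local changes that are feasible separately, and touch no common cluster, are also feasible together.

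This paper makes three contributions. First, we prove that if every cut constraint is square-closed and spans at most $\ell$ clusters, then

$$\inf_Q D(Q\,\|\,P)\le(\ell-1)\min_Q D(P\,\|\,Q)\qquad\text{and}\qquad Z^\ell\le Z_*\le Z ,$$

where $D$ is the KL divergence. The clusters may overlap, and the constants do not depend on the number of constraints, the number or size of the clusters, or the domains of the variables. Conversely, every constraint that is not square-closed yields models with $Z\to1$ and $Z_*\to0$. Second, we show that the same condition, applied to the set of maximizers, determines which strictly positive potentials can be cut. Third, for genetic linkage analysis we determine exactly how a Mendelian constraint can be cut, and prove that using one cluster per locus has optimal exponent two.

Known error bounds for mean field, such as those of Jain, Koehler & Risteski (2019), Eldan (2020) and Augeri (2021), concern product distributions and grow with the strength of the interactions, which is infinite for a constraint. Cosson & Shah (2021) give multiplicative guarantees for a tree-reweighted method, with a ratio that depends on the density of the graph. One special case of our bound, that of disjoint clusters joined by equalities, follows from the generalized Hölder inequality of Finner (1992).

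Closest in method is Austin (2020), who writes a distribution as a mixture of nearly product distributions, at an information cost bounded by its dual total correlation. We also construct a mixture of small information cost. Ours must work for overlapping clusters, and its approximations must never violate a constraint. Kenig & Weinberger (2023) relate $\min_Q D(P\,\|\,Q)$ to the smallest acyclic join that contains a relation, whereas we relate it to the largest join inside one.

## 2. Background

Let $X$ be a finite set of variables with finite domains, covered by clusters $C_1,\dots,C_J$ that form a junction tree, possibly disconnected. We write $c_j$ for the projection of an instantiation $x$ on $C_j$. The approximating family $\mathcal Q$ consists of all distributions $Q(x)\propto\prod_j\Phi_j(c_j)$ with non-negative potentials $\Phi_j$. Logarithms are natural.

The target distribution is

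$$P(x)=\frac1Z\,P_0(x)\prod_{i=1}^m\Psi_i(x),\qquad P_0\in\mathcal Q,\quad Z>0,$$

where each *cut potential* $\Psi_i$ is non-negative and scaled to have maximum 1. We let $R_i=\{x:\Psi_i(x)=1\}$. A *constraint* is a potential with values in $\{0,1\}$, and is identified with $R_i$. The best variational bound is given by

$$\log Z_*=\sup_{Q\in\mathcal Q}E_Q\log\frac{P_0\prod_i\Psi_i}{Q}=\log Z-\inf_{Q\in\mathcal Q}D(Q\,\|\,P).\tag{1}$$

If $\hat\Psi\le\prod_i\Psi_i$ is a product of cluster potentials, then the choice $Q\propto P_0\hat\Psi$ gives

$$Z_*\ge E_{P_0}\hat\Psi .\tag{2}$$

The components of the junction tree can be linked in any way by edges with empty separators. After linking them and choosing a root, let $S_j$ be the separator between $C_j$ and its parent, with $S_j=\emptyset$ at the root. Then $\mathcal Q$ is the set of products $\prod_jQ(c_j|s_j)$ of conditional tables (Jensen, 1996). Hence, for $X$ distributed according to $P$,

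$$T(X):=\sum_jH(C_j|S_j)-H(X)=\min_{Q\in\mathcal Q}D(P\,\|\,Q).$$

For a finite random variable $U$ jointly distributed with $X$, define

$$K(U)=\sum_jI(C_j;U|S_j)=\sum_jI(C_j;U)-\sum_jI(S_j;U),$$

where $I$ is mutual information. The second form shows that $K$ depends neither on the root nor on the linking. We use three properties of $K$.

* **(K1)** $K(U,U')=K(U)+K(U'|U)$, by the chain rule.
* **(K2)** If $K_\tau$ is the same quantity for a subtree $\tau$, then $K_\tau(U)\le K(U)$. This follows by choosing the root in $\tau$.
* **(K3)** $K(U)-I(X;U)=T(X)-T(X|U)\le T(X)$.

We also use two standard inequalities (Cover & Thomas, 1991). If $p$ is supported on a set $A$, and $\gamma$ is any distribution for $U$, then

$$D(p\,\|\,q)\ge-\log q(A),\tag{3}$$

$$I(X;U)\le E\,D\big(\Pr(U=\cdot\,|X)\,\|\,\gamma\big).\tag{4}$$

## 3. Square-Closed Constraints

In this section we define the condition that replaces containability. Two variables are *adjacent* if some cluster contains both.

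**Definition [Move]:** A *move* $x\to y$ is a pair of instantiations that differ on a non-empty set of variables which is connected under adjacency. Two moves $x\to y$ and $x\to y'$ are *separated* if no cluster is changed by both. Their *combination* $y''$ is obtained from $x$ by making both changes.

**Definition [Square closure]:** A set $R$ of instantiations is *square-closed* if, for every two separated moves with $x,y,y'\in R$, the combination $y''$ is in $R$.

**Definition [Span]:** The *span* of $R$ is the least size of a non-empty set $\tau$ of clusters such that membership in $R$ depends only on the variables of $\tau$, and $\tau$ meets each component of the junction tree in a connected or empty set.

For separated moves, the unordered pairs $\{x,y''\}$ and $\{y,y'\}$ have the same projections on every cluster. Therefore

$$Q(x)Q(y'')=Q(y)Q(y')\qquad\text{for all }Q\in\mathcal Q.\tag{5}$$

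Identities of this kind are studied by Geiger, Meek & Sturmfels (2006). Square closure is a version, relative to the clusters, of the rectangularity conditions used in constraint satisfaction (Dyer & Richerby, 2013).

**Example 1** *A constraint inside a cluster is square-closed and has span 1. Every equation $\sum_jf_j(c_j)=0$, with arbitrary functions $f_j$ into an abelian group, is square-closed by the argument for Eq. 5. This includes equalities between distant variables, parity checks and conservation laws. The constraint that two bits are not both 1 fails to be square-closed when the bits share no cluster.*

**Example 2** *Let the clusters be $\ell\ge2$ single bits, let $P_0$ be uniform, and require even parity. Then $Z=1/2$ and $\min_QD(P\,\|\,Q)=\log2$. The only feasible members of $\mathcal Q$ are point masses, so $Z_*=2^{-\ell}$ and $\inf_QD(Q\,\|\,P)=(\ell-1)\log2$.*

The next section shows that Example 2 is the worst case among all systems of square-closed constraints of span at most $\ell$.

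## 4. Proof of the Dichotomy

Two lemmas lead to the main bound. Lemma 1 describes what square closure implies at a leaf of the junction tree. Lemma 2 handles a single constraint by removing leaves one at a time, always the cheapest first. It charges the total cost to a decrease in $T$, which allows Theorem 1 to handle any number of constraints without further loss. Theorem 2 is the converse.

A *join* is a set of the form $\{x:c_j\in A_j\text{ for all }j\}$. Each value $u$ of a random variable $U$ defines the join

$$A_u=\{x:\Pr(C_j=c_j\mid U=u)>0\text{ for all }j\},$$

which contains the support of $X$ given $U=u$. We say that $U$ *certifies* $R$ if $A_u\subseteq R$ for every $u$ of positive probability. Similar auxiliary variables appear in graph entropy (Körner, 1973) and common information (Wyner, 1975).

For a leaf $C_j$, let $S_j$ denote its only separator and let $Y_j=C_j\setminus S_j$. The variables of $Y_j$ occur in no other cluster. Given $R$, let $B_j(x)$ be the set of instantiations of $Y_j$ that, when substituted into $x$, produce a member of $R$. This set does not depend on the values that $x$ assigns to $Y_j$.

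**Lemma 1** *Let $R$ be square-closed, let $A\subseteq R$ be a join, and let $C_j$ be a leaf. If $x,x'\in A$ agree on $S_j$, then $B_j(x)=B_j(x')$.*

**Proof:** Copying the values of $Y_j$ from $x$ to $x'$ keeps $x'$ in $A$ and does not change $B_j(x')$. We may therefore assume that $x$ and $x'$ agree on $C_j$.

Split the variables on which they differ into connected components. Each cluster meets at most one component. Changing the components one at a time thus gives a sequence of moves from $x$ to $x'$ that stays in $A$ and never changes $C_j$.

Each of these moves is separated from every move that changes only $Y_j$. By square closure, a value of $Y_j$ that is feasible before such a move is feasible after it. Hence $B_j(x)\subseteq B_j(x')$, and the claim follows by symmetry. □

**Lemma 2** *Consider a connected junction tree with $\ell$ clusters, where empty separators are allowed. Let $X$ have any distribution supported on a square-closed set $R$. Then there is a finite random variable $U$ that certifies $R$, such that $\delta=K(U)-I(X;U)$ satisfies*

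*(a) $\delta\ge0$ and $I(X;U)\le(\ell-1)\delta$;*

*(b) if $\ell\ge2$, then $I(C_j;U|S_j)\le\delta$ for every leaf $C_j$.*

**Proof:** We use induction on $\ell$. For $\ell=1$ take $U$ to be constant. Now let $\ell\ge2$. For each leaf, let $p_j(\cdot|s)$ be the distribution of $Y_j$ given $S_j=s$, chosen arbitrarily when $s$ has probability zero, and let

$$h_j=E\big[-\log p_j\big(B_j(X)\mid S_j\big)\big].$$

This is finite because $Y_j\in B_j(X)$. Let $C_1$ be a leaf with the smallest $h_j$.

*Removing the leaf.* We draw a random table $F$ that maps instantiations of $S_1$ to instantiations of $Y_1$. Given $X=x$, its entries are independent. The entry at $s_1$ is drawn from $p_1(\cdot|s_1)$ conditioned on $B_1(x)$, and the entry at every other $s$ is drawn from $p_1(\cdot|s)$. Eq. 4 with $\gamma=\prod_sp_1(\cdot|s)$ gives

$$I(X;F)\le h_1.\tag{6}$$

Let $X'=X\setminus Y_1$ be the variables of the tree without $C_1$. For a table $f$, the *lift* of an instantiation $x'$ is $(x',f(s_1))$. Let $R_f$ be the set of $x'$ whose lift is in $R$. By construction, $X'\in R_F$.

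The set $R_f$ is square-closed in the smaller tree. Indeed, consider two separated moves in that tree. At most one of them changes $S_1$, because $S_1$ lies in the neighbor of $C_1$. A lifted move changes $Y_1$ only if it changes $S_1$. The lifts are therefore separated moves in the original tree, and their combination is the lift of the combination. Square closure of $R$ now applies.

For each $f$, apply the induction hypothesis to $R_f$ and the distribution of $X'$ given $F=f$. Draw the resulting variable $U'$ given $(X',F)$, independently of $Y_1$, and set $U=(F,U')$.

*$U$ certifies $R$.* Fix $u=(f,u')$, and let $A'_u\subseteq R_f$ be its join in the smaller tree. The lifts of the members of $A'_u$ form a join contained in $R$. Let $x\in A_u$. There is an instantiation $\bar x$, of positive probability given $u$, that agrees with $x$ on $C_1$. Both project into $A'_u$, so Lemma 1, applied to the lifts of their projections, gives $B_1(x)=B_1(\bar x)$. Since $\bar x\in R$, this set contains their common value of $Y_1$. Hence $x\in R$.

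*The bounds.* For each leaf write $k_j=I(C_j;U|S_j)$. By Lemma 1 applied to $A_u$, the set $B_j(X)$ is determined by $S_j$ and $U$. It also contains $Y_j$. Since $k_j$ is the expected divergence of the distribution of $Y_j$ given $(S_j,U)$ from $p_j(\cdot|S_j)$, Eq. 3 gives

$$k_j\ge h_j\ge h_1\qquad\text{for every leaf }C_j.\tag{7}$$

Let $K'$ refer to the smaller tree, and let $\delta'=K'(U'|F)-I(X';U'|F)$. Averaging the induction hypothesis over $F$ gives $\delta'\ge0$ and $I(X';U'|F)\le(\ell-2)\delta'$. Moreover,

$$K(U)=k_1+K'(F)+K'(U'|F),\qquad I(X;U)=I(X;F)+I(X';U'|F).$$

Together with Eqs. 6 and 7, this yields

$$\delta\ge(k_1-h_1)+K'(F)+\delta'\ge\delta'.\tag{8}$$

Let $C_j$ be a leaf other than $C_1$. Then $k_j=I(C_j;F|S_j)+I(C_j;U'|S_j,F)$. The first term is at most $I(C_j;F)\le K'(F)$, by (K2). The second term is at most $\delta'$: for $\ell=2$ it is zero, and for $\ell\ge3$ the cluster $C_j$ is a leaf of the smaller tree, so (b) applies. Eq. 8 therefore gives

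$$\delta\ge k_1+k_j-h_1 .$$

By Eq. 7, the right-hand side is at least $k_1$ and at least $k_j$, which proves (b). It is also at least $h_1$. Hence $I(X;U)\le h_1+(\ell-2)\delta'\le(\ell-1)\delta$, which proves (a). □

Lemma 2 applies to a square-closed set $R$ of span at most $\ell$ in a junction tree of any size. Link the components so that the spanning set $\tau$ is a subtree. A cluster outside $\tau$ meets the variables of $\tau$ within a single cluster of $\tau$, so moves that are separated in $\tau$ are separated in the whole tree. Thus $R$ is square-closed in $\tau$. Drawing $U$ from the variables of $\tau$ alone, we obtain a variable that certifies $R$, using only the clusters of $\tau$, and satisfies

$$I(X;U)\le(\ell-1)\big(K_\tau(U)-I(X;U)\big).\tag{9}$$

**Theorem 1 (Square-closed constraints)** *Suppose that every cut potential is a square-closed constraint of span at most $\ell$. Then there is a join $A\subseteq\bigcap_iR_i$ such that $Q=P_0(\cdot|A)\in\mathcal Q$ satisfies*

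$$D(Q\,\|\,P)\le(\ell-1)\min_{Q'\in\mathcal Q}D(P\,\|\,Q')\le(\ell-1)\log\frac1Z .$$

*Consequently, $Z^\ell\le Z_*\le Z$.*

**Proof:** Let $X$ be distributed according to $P$. For $i=1,\dots,m$, construct $U_i$ by applying Lemma 2 to $R_i$, separately for each value of $U_{<i}=(U_1,\dots,U_{i-1})$. By Eq. 9 and (K2),

$$I(X;U_i|U_{<i})\le(\ell-1)\big(K(U_i|U_{<i})-I(X;U_i|U_{<i})\big).$$

Let $U=(U_1,\dots,U_m)$. Summing over $i$ and using (K1) and (K3) gives $I(X;U)\le(\ell-1)T(X)$.

Further conditioning can only shrink a join, so $A_u\subseteq\bigcap_iR_i$ for every $u$. Hence $Q_u=P_0(\cdot|A_u)$ equals $P(\cdot|A_u)$, and it belongs to $\mathcal Q$. By Eq. 3,

$$D(Q_u\,\|\,P)=-\log P(A_u)\le D\big(P(\cdot|u)\,\|\,P\big).$$

The average of the right-hand side is $I(X;U)$, so some $u$ satisfies the first inequality of the theorem. The second holds because $D(P\,\|\,P_0)=\log(1/Z)$. The bound on $Z_*$ follows from Eq. 1. □

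The distribution in Theorem 1 keeps the potentials of $P_0$ and multiplies each cluster by a table of zeros and ones. It vanishes wherever $P$ does, which is the support condition that VIP\* requires of an initial distribution.

**Theorem 2 (Converse)** *Let $\Psi$ be a potential with maximum 1 such that $\{x:\Psi(x)=1\}$ is not square-closed. For every $0<\varepsilon<1$ there is a model on the same clusters, whose cut potentials are copies of $\Psi$, with*

$$Z\ge1-\varepsilon^2\qquad\text{and}\qquad Z_*\le e^{-\varepsilon/8}.$$

*If $\Psi$ is a constraint, one copy suffices.*

**Proof:** Take separated moves with $\Psi(x)=\Psi(y)=\Psi(y')=1$ and $\Psi(y'')=e^{-\lambda}$, where $0<\lambda\le\infty$. Let $P_0$ start from $x$ and make each of the two moves independently with probability $\varepsilon$.

This distribution is in $\mathcal Q$. Cluster potentials can restrict each variable to its old or new value, and can require adjacent variables of a move to change together. By connectivity each move is then made entirely or not at all, and a potential on one of its variables sets its probability.

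Use $N\ge1$ copies of $\Psi$, where $N\lambda\ge1/(2\varepsilon)$. Clearly $Z\ge1-\varepsilon^2$. Any $Q$ with a finite value in Eq. 1 is supported on $\{x,y,y',y''\}$. By Eq. 5 it makes the two moves independently, say with probabilities $a$ and $b$. Its value is

$$-d(a\|\varepsilon)-d(b\|\varepsilon)-N\lambda ab,$$

where $d$ is the binary KL divergence. If $a\le\varepsilon/2$, then $d(a\|\varepsilon)\ge(\varepsilon-a)^2/(2\varepsilon)\ge\varepsilon/8$, and likewise for $b$. Otherwise $N\lambda ab\ge\varepsilon/8$. □

Letting $\varepsilon\to0$ rules out every bound of the form $Z_*\ge Z^c$. Moreover, both $Z$ and $Z_*$ multiply over disjoint copies of a model, so $\lceil\varepsilon^{-3/2}\rceil$ copies give $Z\to1$ and $Z_*\to0$.

## 5. Handling Positive Potentials

Theorem 2 already covers positive potentials. In this section we prove the matching sufficient condition, and then find the optimal exponent for a common special case.

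The first lemma replaces one cut potential by cluster potentials. Fix $\ell\ge2$ and set $\alpha=1-\frac1{2\ell-1}$.

**Lemma 3** *Let $R$ be square-closed with span at most $\ell$. Let $\Psi$ equal 1 on $R$ and $e^{-\lambda}$ elsewhere, where $2\ell\log(2\ell)\le\lambda\le\infty$. Let $\mu\in\mathcal Q$, and let $w\ge0$ be a function on the support of $\mu$. Then there are $\mu'\in\mathcal Q$ and a product of cluster potentials $\hat\Psi\le\Psi$ such that*

$$\sum_xw\,(\mu'/\mu)^\alpha\,\hat\Psi^{1-\alpha}\ \ge\ \sum_xw\,\Psi .$$

**Proof:** If $w$ vanishes on $R$, take $\mu'=\mu$ and $\hat\Psi\equiv e^{-\lambda}$. Otherwise let $\pi$ be the distribution proportional to $w$ on $R$, and take $U$ satisfying Eq. 9 for $\pi$. Choose the root in $\tau$. For $j\in\tau$ put

$$r_j=\frac{\pi(c_j|s_j,u)}{\mu(c_j|s_j)},\qquad r=\prod_{j\in\tau}r_j ,$$

where $\pi(c_j|s_j,u)$ is defined to be $\mu(c_j|s_j)$ when $\pi(s_j|u)=0$. Let $\beta=1-1/\ell$. By Jensen's inequality,

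$$\log E_\pi r^\beta\ge\beta\,E_{\pi(\cdot|u)}\log r-D\big(\pi(\cdot|u)\,\|\,\pi\big).$$

The average of $E_{\pi(\cdot|u)}\log r$ over $u$ is $K_\tau(U)$ plus a sum of conditional divergences of $\pi$ from $\mu$. The right-hand side therefore averages to at least $\beta K_\tau(U)-I(X;U)$, which is non-negative by Eq. 9. Fix $u$ with $E_\pi r^\beta\ge1$.

Let $\eta=1/(2\ell)$, so that $(1-\eta)\alpha=\beta$. Obtain $\mu'$ from $\mu$ by replacing the table of each $j\in\tau$ with $(1-\eta)\pi(c_j|s_j,u)+\eta\mu(c_j|s_j)$. Then

$$\mu'/\mu=\prod_{j\in\tau}\big((1-\eta)r_j+\eta\big)\ge\max\{r^{1-\eta},\eta^\ell\}.$$

Let $\hat\Psi(x)$ have one factor $e^{-\lambda}$ for each $j\in\tau$ with $\pi(c_j|u)=0$. Since $U$ certifies $R$, every $x\notin R$ has at least one such factor. Thus $\hat\Psi\le\Psi$.

If $r(x)>0$, induction from the root shows that $\pi(c_j|u)>0$ for all $j\in\tau$, and so $\hat\Psi(x)=1$. The terms with $x\in R$ therefore sum to at least $\sum_Rw\,r^\beta\ge\sum_Rw$. For $x\notin R$, the coefficient of $w$ is at least $\eta^{\ell\alpha}e^{-(1-\alpha)\ell\lambda}$, which is at least $e^{-\lambda}$ because $\lambda\ge2\ell\log(2\ell)$. □

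**Theorem 3** *Suppose that each cut potential is a constraint or is strictly positive, and that each $R_i$ is square-closed with span at most $\ell$, where $\ell\ge2$. Let all finite non-zero values of the functions $-\log\Psi_i$ lie in $[\lambda_-,\lambda_+]$, where $0<\lambda_-\le\lambda_+$ and $\lambda_+\ge2\ell\log(2\ell)$. Then*

$$Z_*\ge Z^{(2\ell-1)\lambda_+/\lambda_-}.$$

**Proof:** Replace each positive $\Psi_i$ by the potential $\Psi_i'$ that equals 1 on $R_i$ and $e^{-\lambda_+}$ elsewhere. With $t=\lambda_+/\lambda_-$ we have $\Psi_i^t\le\Psi'_i\le\Psi_i$. The replacement does not increase $Z_*$, and by Jensen's inequality the new normalizing constant is at least $Z^t$. It therefore suffices to prove $Z_*\ge Z^{2\ell-1}$ when every potential has the form in Lemma 3.

Starting with $\mu_0=P_0$, we choose $\mu_i\in\mathcal Q$ and $\hat\Psi_i\le\Psi_i$ so that

$$W_i=\sum_x\mu_i^\alpha\Big(P_0\prod_{k\le i}\hat\Psi_k\Big)^{1-\alpha}\prod_{k>i}\Psi_k$$

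is non-decreasing in $i$. Lemma 3 provides step $i$, with $\mu=\mu_{i-1}$ and with $w$ equal to the summand of $W_{i-1}$ without its factor $\Psi_i$. Hölder's inequality and Eq. 2 now give

$$Z=W_0\le W_m\le\Big(E_{P_0}\prod_i\hat\Psi_i\Big)^{1-\alpha}\le Z_*^{1/(2\ell-1)}.\qquad\square$$

Together, Theorems 2 and 3 show that a constraint or a strictly positive potential admits a finite exponent, uniformly over $P_0$ and the number of copies, if and only if its set of maximizers is square-closed.

**Definition [Metric kernel]:** A *metric kernel* is a symmetric positive semidefinite matrix $\kappa$, with non-negative entries and unit diagonal, such that $\kappa(a,z)\kappa(z,b)\le\kappa(a,b)$ for all $a,b,z$.

An example is the Potts kernel, whose off-diagonal entries all equal some $t\in[0,1]$. For $t=0$ it is an equality constraint. Tensor products of metric kernels are metric kernels.

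The proof of the next lemma uses the symmetric scaling with which Feydy et al. (2019) prove positivity of Sinkhorn divergences.

**Lemma 4** *Let $\kappa$ be a metric kernel, let $\mu,\nu$ be probability vectors, and let $Z=\mu^\top\kappa\nu>0$. Then some $z$ satisfies $(\kappa\mu)(z)\,(\kappa\nu)(z)\ge Z^2$.*

**Proof:** Write $f=\kappa\mu$ and $g=\kappa\nu$. The distribution $\pi(a,b)=\mu(a)\kappa(a,b)\nu(b)/Z$ has marginals $p=\mu g/Z$ and $q=\nu f/Z$. Hence

$$E_p\log g=\log Z+D(p\|\mu)\ge\log Z,\qquad E_q\log f\ge\log Z.\tag{10}$$

Maximize $E_p\log\sigma-\frac12\sigma^\top\kappa\sigma$ over vectors $\sigma$ that are positive on the support of $p$ and zero elsewhere. The maximum is attained, since $\sigma^\top\kappa\sigma\ge\sum_a\sigma(a)^2$. At the maximum, $\sigma(a)(\kappa\sigma)(a)=p(a)$. Thus $\sigma(z)\kappa(z,a)\sigma(a)$ is a distribution whose two marginals equal $p$. Jensen's inequality for its conditional distribution given $z$, averaged over $z$, gives

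$$E_p\log f\ge E_p\log(\kappa\sigma)+E_p\log\frac\mu\sigma=D(p\|\mu)+2E_p\log\frac\mu\sigma .\tag{11}$$

Define $\sigma'$ from $q$ in the same way, so that the analogue of Eq. 11 holds for $E_q\log g$. Since $\kappa$ is positive semidefinite and $\sigma^\top\kappa\sigma=\sigma'^\top\kappa\sigma'=1$,

$$0\ge\log\sigma^\top\kappa\sigma'\ge\log Z+E_p\log\frac\sigma\mu+E_q\log\frac{\sigma'}\nu,$$

where the last step is Jensen's inequality for $\pi$. It follows that $E_p\log f+E_q\log g\ge2\log Z$. Adding Eq. 10 gives $E_p\log(fg)+E_q\log(fg)\ge4\log Z$, which implies the claim. □

**Theorem 4** *Let the clusters be disjoint and divided into two classes. Suppose that every cut potential has the form $\kappa_i(a_i,b_i)$, where $\kappa_i$ is a metric kernel, $a_i$ is a function of one cluster of the first class, and $b_i$ is a function of one cluster of the second. Then $Z_*\ge Z^2$.*

**Proof:** Under $P_0$ the vectors $a=(a_i)$ and $b=(b_i)$ are independent, with distributions $\mu$ and $\nu$. For $\kappa=\bigotimes_i\kappa_i$ we have $Z=\mu^\top\kappa\nu$. Take $z$ from Lemma 4 and set

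$$\hat\Psi=\prod_i\kappa_i(a_i,z_i)\,\kappa_i(z_i,b_i).$$

This is a product of cluster potentials and is at most $\prod_i\Psi_i$. By Eq. 2, $Z_*\ge(\kappa\mu)(z)(\kappa\nu)(z)\ge Z^2$. □

## 6. Consequences for Genetic Linkage Analysis

We use the pedigree model of Geiger, Meek & Wexler (2006). At each locus, a parent with alleles $G^p$ and $G^m$ passes an allele $G$ to a child according to a binary selector $S$. The *Mendelian constraint* states that $G=G^p$ if $S=p$, and $G=G^m$ if $S=m$. The selectors of one meiosis at loci $j$ and $j+1$ differ with probability $\theta_j\le1/2$. All other potentials involve one individual at one locus.

**Theorem 5** *For a locus with at least two alleles, a Mendelian constraint is square-closed if and only if $S$ shares a cluster with $G^p$ and shares a cluster with $G^m$.*

**Proof:** Suppose that $S$ and $G^m$ share no cluster. Start with $S=p$ and all three alleles equal. Changing $S$ and changing $G^m$ are separated moves. Each is feasible, and their combination is not. The case of $G^p$ is symmetric.

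Conversely, assume the condition and consider two separated feasible moves. If one changes $S$, then the other changes none of $S,G^p,G^m$, and being feasible it does not change $G$. If neither changes $S$, the constraint is an equality between two fixed variables, which at most one of the moves changes. In both cases the combination is feasible. □

The child's allele may therefore be placed anywhere, and a locus can be split between clusters. For example, divide the individuals into two groups, assign each selector to the group of the parent, and use one cluster per group and locus. Every cut potential is then a Potts kernel. Classifying clusters by the parity of the locus index plus the group index, Theorem 4 gives $Z_*\ge Z^2$ even though Mendelian constraints are cut.

Now consider the containable scheme with one cluster per locus, and let there be $n$ selectors at each locus. Let $\Lambda$ be the log-likelihood of the data minus the log-likelihood when all $\theta_j=1/2$. Let $\Lambda_*$ be the same difference with the first term replaced by its best variational bound.

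**Theorem 6** *For every pedigree and all data of positive likelihood,*

$$\Lambda_*\le\Lambda\le\tfrac12(\Lambda_*+\Lambda_{\max}),\qquad\text{where }\ \Lambda_{\max}=n\sum_j\log\big(2(1-\theta_j)\big).$$

**Proof:** Each recombination potential is $1-\theta_j$ times a Potts kernel with $t=\theta_j/(1-\theta_j)$. The distribution $P_0$ does not depend on the $\theta_j$, and $Z=1$ when they all equal $1/2$. Hence $\Lambda=\Lambda_{\max}+\log Z$ and $\Lambda_*=\Lambda_{\max}+\log Z_*$. Apply Theorem 4 to the odd and even loci. □

The distribution constructed in this proof adds only single-selector potentials to $P_0$. It respects the internal structure of the clusters of Geiger, Meek & Wexler, so the theorem holds for both their disjoint and their overlapping scheme.

**Example 3** *Take two parents and $k$ children, all typed at two loci, with one cluster per locus. Let the parents carry four distinct alleles at each locus, and let the data be consistent with no recombination. Each locus has four equally likely states, one for each choice of the parents' phases, and $Z=\big((1+t^k)/2\big)^2$.*

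*A point mass gives $Z_*\ge1/16$. As $t^k\to0$, every limit of optimal distributions makes the two phases both independent and equal across the loci, and so is a point mass. Thus $Z\to1/4$ and $Z_*\to1/16$, and the exponent two is optimal at every fixed $\theta<1/2$. For two siblings and $\theta=0$ we get $\Lambda=\log4$ and $\Lambda_*=0$, so all evidence for linkage is lost.*

## 7. Discussion

A constraint of span $\ell$ either has exponent at most $\ell$ or has no finite exponent, and square closure decides which case holds. Constraints inside a cluster are the case $\ell=1$. The exponent does not grow when constraints are combined, because each constraint is charged to its own part of a single divergence.

The guarantees concern the best member of the approximating family, which VIP\* need not find. This limitation is unavoidable in general. Give each clause of a 3-CNF formula its own cluster, and join the copies of each variable by equalities of span two. Deciding whether any feasible $Q$ exists is then NP-hard.

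Two questions remain open. We have not classified potentials that take both the value zero and values strictly between zero and one, although Theorem 3 applies whenever they factor into potentials that it covers. We also do not know whether the exponent must grow with the span when every constraint is an equality between two variables.
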